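# An O(n(m + n log n)) Even Factor Algorithm for Odd-Cycle-Symmetric Weighted Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An even factor of a digraph is an arc set forming vertex-disjoint paths and even cycles. For odd-cycle-symmetric weighted digraphs, the maximum weight even factor problem contains weighted matching and weighted path-matching. Takazawa gave a primal-dual algorithm for it, with a running time stated as $\mathrm{O}(n^2m)$ in a 2005 report and as $\mathrm{O}(n^3m)$ in the 2008 journal version. Here $n$ counts the vertices and $m$ the arcs.

We give a deterministic combinatorial algorithm that solves the problem in $\mathrm{O}(n(m+n\log n))$ time for every odd-cycle-symmetric weighted digraph. The weights are arbitrary reals, which are only added, subtracted and compared, at unit cost. This extends Gabow's bound for weighted matching to even factors. It also improves Babenko's $\mathrm{O}(n^3\log n)$ bound for the unweighted problem in odd-cycle-symmetric digraphs. The algorithm chooses arcs in an order that prevents odd cycles from appearing, so the alternating forest is never rebuilt between augmentations.

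## 1 Introduction

Path-matchings were defined by Cunningham and Geelen [3], who later generalized them to even factors [4]. Finding a largest even factor is NP-hard in general. It becomes tractable in *odd-cycle-symmetric* digraphs, where the reverse of every odd cycle is present. The min-max formula of Pap and Szegő [14] holds in this class, and Pap [13] gave a combinatorial algorithm, which takes $\mathrm{O}(n^4)$ time. Babenko [1] lowered this to $\mathrm{O}(n^3\log n)$. For unweighted path-matchings, Harvey [10] gave a randomized algebraic algorithm that runs in matrix multiplication time.

In the weighted problem, one also assumes that every odd cycle has the same weight as its reverse. Under this assumption, Király and Makai [11] found a linear programming formulation and proved its primal and dual integrality. Takazawa obtained a primal-dual algorithm from the algorithms of Pap and of Edmonds [6]. His report [15] states the running time $\mathrm{O}(n^2m)$. The journal version [16] has $\mathrm{O}(n^3m)$, which is the bound quoted in later work [1]. The generalizations [17, 18] do not lower it. Weighted matching, in comparison, can be solved in $\mathrm{O}(n(m+n\log n))$ time by the algorithm of Gabow [9].

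The gap comes from shrinking. Pap's method changes the even factor along an alternating path before it shrinks an odd cycle, and this may destroy the alternating forest. The forest must then be rebuilt or repaired, possibly a linear number of times between two augmentations. Babenko [1] observes that even a bound of $\mathrm{O}(nm)$ for the unweighted problem is nontrivial for this reason, and that no reduction to matching is known.

In this paper, we show that a maximum weight even factor in an odd-cycle-symmetric weighted digraph, together with a dual optimal solution, can be found in $\mathrm{O}(n(m+n\log n))$ time (Theorem 4.7). For digraphs without isolated vertices, this gains a factor $\Omega(n^2/\log n)$ over [16] and a factor $\Omega(n/\log n)$ over the bound stated in [15]. Within the same time, we obtain a heaviest even factor of every possible size, and in particular a largest even factor.

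The new ingredient is a rule for growing the forest. It keeps the *union* of the forest and the even factor free of odd cycles, by preferring the reverses of arcs already in this union and by selecting arcs according to a topological order. Every augmenting path is then usable, and every shrinking contracts a connected part of one tree. The dual change is essentially that of [15], and odd cycles are lifted as in [13]. Our implementation borrows from Gabow [8, 9] the splitting of lists, the use of nearest common ancestors in a supporting tree, and the grouping of arcs by the logarithm of their length.

## 2 The Weighted Even Factor Problem

Let $G=(V,A)$ be a digraph without loops or parallel arcs, with $n=|V|$ and $m=|A|$, and let $w\in\mathbb{R}^A$. Paths and cycles are directed and simple, and their parity is that of their number of arcs. The reverse of an arc $e$, if present, is $\bar e$, and the same notation is used for paths and cycles. A *digon* is a cycle of the form $\{e,\bar e\}$. We write $A[U]$ for the set of arcs with both ends in $U$, and $w(C)$ for $\sum_{e\in C}w_e$.

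Throughout, $(G,w)$ is *odd-cycle-symmetric*: for each odd cycle $C$, the reverse $\bar C$ exists and $w(\bar C)=w(C)$. An addition, subtraction or comparison of weights takes unit time. All other work is done on a random access machine with words of $\mathrm{O}(\log n)$ bits.

The characteristic vector of an even factor is feasible for the following linear program from [11], where $\delta^+(v)$ and $\delta^-(v)$ are the sets of arcs leaving and entering $v$:

$$
\text{(P)}\qquad \max\{\,wx \mid x\ge0,\ \ x(\delta^+(v))\le1,\ \ x(\delta^-(v))\le 1\ \ (v\in V),\ \ x(A[U])\le|U|-1\ \ (|U|\text{ odd})\,\}.
$$

Its dual (D) minimizes $\sum_v(\pi_v^++\pi_v^-)+\sum_U(|U|-1)y_U$ over all $\pi^+,\pi^-,y\ge0$ such that

$$
c_e:=\pi_u^++\pi_v^-+\sum_{U:\,e\in A[U]}y_U-w_e\ \ge\ 0\qquad(e=uv\in A).
$$

An arc $e$ is *tight* if $c_e=0$.

We first isolate the part of $G$ in which odd cycles can occur. The block structure behind the next lemma is known and is attributed to Z. Király (see [12]). We include a proof that covers the weights.

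**Lemma 2.1.** *A set $A^*\subseteq A$ with the following properties can be found in $\mathrm{O}(n+m)$ time.*

- (a) *Every odd cycle is contained in $A^*$.*
- (b) *If $e\in A^*$, then $\bar e$ exists and belongs to $A^*$.*
- (c) *Every cycle $C\subseteq A^*$ satisfies $w(C)=w(\bar C)$.*
- (d) *An arc whose ends are joined by a path in $A^*$ belongs to $A^*$.*

*Proof.* Split each strong component of $G$ into the blocks of its underlying simple graph, and let $A^*$ consist of the arcs in the nonbipartite blocks. Properties (a) and (d) hold because a cycle of the underlying graph lies in one block.

Let $B$ be a nonbipartite block. Each arc of $B$ lies on a cycle, and this cycle stays in $B$. So $B$ is strongly connected, and being nonbipartite it contains an odd cycle $C$. Call a subdigraph $H$ of $B$ *good* if it is closed under reversal, its underlying graph is 2-connected and nonbipartite, and there is a function $\varphi$ with $w_{uv}-w_{vu}=\varphi(v)-\varphi(u)$ for all arcs $uv$ of $H$. Then $C\cup\bar C$ is good. For (b) and (c), it suffices to show that a maximal good $H$ equals $B$.

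Suppose $H\ne B$. We claim that $B$ has a path $Q$ between distinct vertices of $H$ with no arc or inner vertex in $H$. If not, then $H$ is induced and misses some vertex. For each vertex $x$ outside $H$, the last vertex of $H$ on any path from $H$ to $x$ must equal the first vertex of $H$ on any path from $x$ to $H$. Call this vertex $h(x)$. Adjacent vertices outside $H$ have the same value of $h$, and the only possible neighbor of $x$ in $H$ is $h(x)$. Hence $h(x)$ is a cut vertex of $B$, a contradiction.

Let $Q$ run from $a$ to $b$. By joining $a$ and $b$ disjointly to an odd cycle, we see that $H$ has paths of both parities from $b$ to $a$. One of them, $R$, forms an odd cycle with $Q$. Thus $\bar Q$ exists, and

$$w(Q)-w(\bar Q)=w(\bar R)-w(R)=\varphi(b)-\varphi(a).$$

So $\varphi$ extends along $Q$, and $H\cup Q\cup\bar Q$ is good. This contradicts maximality. □

**Definition 2.2.** *A* blossom family *for a feasible solution $(\pi,y)$ of* (D) *is a laminar family $\mathcal B$ of subsets of $V$, called* blossoms*, with the following properties.*

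- *All singletons are blossoms, and $y_U>0$ only if $U$ is a nonsingleton blossom.*
- *The* children *of a nonsingleton blossom $U$, that is, the maximal blossoms properly contained in it, can be ordered cyclically as $U_0,\dots,U_{k-1}$, with $k\ge3$ odd, so that for each $i$ there is an arc $e_i\in A^*$ from $U_i$ to $U_{i+1}$ with $e_i$ and $\bar e_i$ both tight. These $2k$ arcs form the* ring *of $U$.*

Every blossom has odd size, and $|\mathcal B|\le 3n/2$. The maximal blossoms are called *nodes*. Let $\hat G$ be the digraph obtained by contracting the nodes, deleting loops and keeping parallel arcs. The word *vertex* always refers to $G$.

For children $S,T$ of $U$, let $R(S,T)$ be the even path from $S$ to $T$ in the ring, which is empty if $S=T$. Number the children so that $T=U_0$, and call $\{U_1,U_2\},\dots,\{U_{k-2},U_{k-1}\}$ the *$T$-pairs*. The path $R(S,T)$ visits either both members of a $T$-pair or neither. Let $N(S,T)$ consist of $R(S,T)$ and the digons of the ring on the unvisited $T$-pairs. It enters every child except $S$ once, and leaves every child except $T$ once.

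For vertices $a,b$ in one node, we define a path $P(a,b)$ of $G$ recursively. It is empty if $a=b$. Otherwise, let $S\ni a$ and $T\ni b$ be children of the smallest blossom containing both vertices. Complete $R(S,T)$ to a path from $a$ to $b$ by inserting a path $P(\cdot,\cdot)$ in each child visited. The path $P(a,b)$ is even, and its arcs and their reverses are tight arcs of $A^*$.

**Lemma 2.3.** *Every odd cycle of $\hat G$ is contained in $A^*$. Every cycle $C\subseteq A^*$ of $\hat G$ satisfies $c(C)=c(\bar C)$. In particular, if the arcs of such a cycle are tight, then so are their reverses.*

*Proof.* Inserting the paths $P(a,b)$ turns a cycle $C$ of $\hat G$ into a cycle $C'$ of $G$ of the same parity. The first assertion follows from Lemma 2.1(a). If $C\subseteq A^*$, then $w(C')=w(\bar C')$ by Lemma 2.1(c), and each dual variable contributes equally to $c(C')$ and $c(\bar C')$. The inserted arcs and their reverses contribute zero, so $c(C)=c(\bar C)$. The last assertion follows from $c\ge0$. □

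## 3 A Primal-Dual Algorithm

The algorithm maintains $(\pi,y)$, a family $\mathcal B$, a number $\lambda$ and an arc set $M$, subject to the following conditions. A node that no arc of $M$ leaves is called a *root*.

**(I1)** The pair $(\pi,y)$ is feasible for (D), $\mathcal B$ is a blossom family for it, and $\pi_v^+\ge\lambda\ge0$ for all $v$.

**(I2)** The set $M$ is an even factor of $\hat G$ made of tight arcs. Each node not entered by $M$ contains a vertex $v$ with $\pi_v^-=0$. Each root contains a vertex $v$ with $\pi_v^+=\lambda$.

**Proposition 3.1.** *Under* (I1) *and* (I2)*, if there are $r$ roots, then $M$ lifts to an even factor of $G$ with $n-r$ arcs that is heaviest among those of its size. If $\lambda=0$, then this even factor has maximum weight and $(\pi,y)$ is optimal for* (D)*.*

*Proof.* Give each node an entry $a$ and an exit $b$. They are the head of the entering arc and the tail of the leaving arc of $M$, or the vertices provided by (I2) when these arcs are absent. In a nonsingleton node, add $N(S,T)$ for the children $S\ni a$ and $T\ni b$. Every child now has an entry and an exit, and we proceed recursively.

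Within a node, the result is the even path $P(a,b)$ together with digons covering the other vertices. So we get an even factor of $G$ with $n-r$ arcs. All its arcs are tight, and exactly $|U|-1$ of them lie inside each blossom $U$. A vertex that it does not enter has $\pi^-_v=0$, and a vertex that it does not leave has $\pi_v^+=\lambda$.

Now $(\pi^+-\lambda,\pi^-,y)$ is feasible for (D) with the weights $w_e-\lambda$, and we have just checked complementary slackness. Both solutions are therefore optimal for these weights, which gives both assertions. □

The alternating forest lives in the *split graph*. This graph has two copies $X^+,X^-$ of each node $X$, and an arc of $\hat G$ from $X$ to $Y$ is viewed as an edge $X^+Y^-$. Thus $M$ is a matching. An *alternating tree* is a tree in which each minus copy has exactly two edges, one of them in $M$. We maintain an arc set $J$, the union of $M$ and the forest.

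**(I3)** The set $J\supseteq M$ consists of tight arcs of $\hat G$. In the split graph with edge set $J$, each component is an alternating tree, a single edge of $M$, or an isolated minus copy.

An alternating tree has one more plus copy than minus copies. Hence exactly one of its copies is exposed by $M$. This is the plus copy of a root, and all paths of the tree that start there are alternating.

A node $X$ is *plus* if $X^+$ lies in an alternating tree, and *minus* if $X^-$ does. This gives four types of nodes.

| type | plus | minus | rank |
|---|---|---|---|
| unlabeled | no | no | 0 |
| outer | yes | no | 1 |
| inner | no | yes | 1 |
| double | yes | yes | 2 |

By (I3), for an arc of $J$ from $X$ to $Y$,

$$X\text{ is plus}\iff Y\text{ is minus}.\tag{3.1}$$

Such an arc increases the rank only if it goes from an unlabeled to an outer node, or from an outer to a double node. We also use the following consequences of (I3).

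- A minus node is entered by exactly two arcs of $J$.
- Any other node is entered by at most one arc of $J$, which is in $M$.
- A node that is not plus is left by exactly one arc of $J$, which is in $M$.

Put $J^*=J\cap A^*$. The central invariant is the following.

**(I4)** Every cycle of $\hat G$ contained in $J^*$ is a digon.

By Lemma 2.3, this implies that $J$ contains no odd cycle.

The strong components of $J^*$, including single nodes, are called *chains*. By (I4), the arcs of $J^*$ inside a chain form a tree of digons. This tree is a path, because in-degrees in $J$ are at most two. Applying (3.1) to both arcs of a digon shows that all nodes of a chain have the same rank. The degree bounds above then give two facts.

- A chain of rank 1 is a single node, or consists of an outer and an inner node.
- The nodes of a chain of rank 2 are entered by exactly two arcs of $J$ besides the arcs of its digons, one at each end of the chain. We call them its *end arcs*.

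An arc $f\in J^*$ is *flat* if $\bar f$ is tight. The algorithm keeps the chains in a list $\sigma$.

**(I5)** Every flat arc between distinct chains goes forward in $\sigma$.

All sorting of $\sigma$ is stable, that is, chains of equal rank keep their relative order.

A *candidate* is an arc of $\hat G$ from a plus node to a node that is not minus. By (3.1), no candidate is in $J$. For a tight candidate $e$ from $X$ to $Y$, we use the following operation.

**Grow($e$):** If an arc of $M$ enters $Y$, say from $X'$, add $e$ to $J$. Then $Y$ becomes minus and $X'$ becomes plus. Otherwise *augment*: replace $M$ by $M\triangle(Q\cup\{e\})$, where $Q$ is the path from the exposed copy to $X^+$ in the tree containing $X^+$, and go to Step 1.

The algorithm is as follows.

**Step 0 (Initialization):** Let $\lambda$ be the largest of $0$ and the arc weights. Set $\pi^+:=\lambda$, $\pi^-:=0$, $y:=0$ and $M:=\emptyset$. Let $\mathcal B$ consist of the singletons.

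**Step 1 (New Search):** Replace each cycle of $M$ that is contained in $A^*$ by every second arc of it, together with the reverses of these arcs. Set $J:=M$, and let $\sigma$ be a topological order of the chains with respect to $J^*$.

**Step 2 (Selection):** If $\lambda=0$, output the lift of $M$ and stop. Otherwise execute the first applicable step among Steps 3–7, and repeat Step 2 unless an augmentation has occurred.

**Step 3 (Reversal at an Outer Node):** This applies if a flat arc $f$ goes from an unlabeled node $Y$ to an outer node $Z$. Move the chain of $Y$ to just before that of $Z$, unite the two, and do Grow($\bar f$).

**Step 4 (Reversal at a Double Node, or Shrinking):** This applies if a flat arc goes from an outer node to a double node. Let $K$ be the first chain in $\sigma$ entered by such an arc. Sort the part of $\sigma$ before $K$ by nonincreasing rank. Among the flat end arcs of $K$ that leave outer nodes, let $f$ be one whose initial node $Y$ is latest in $\sigma$.

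- (a) If the other end arc of $K$ is also flat and leaves $Y$, *shrink*: make the union of $Y$ and the nodes of $K$ a new blossom, with $y$-value zero. Remove the arcs inside it from $M$ and $J$. The new node takes the place of $Y$ in its chain, and $K$ is deleted from $\sigma$.
- (b) Otherwise, move $K$ to just after the chain of $Y$, unite the two, and do Grow($\bar f$).

**Step 5 (Other Growth):** This applies if there is a tight candidate $e$, say from $X$ to $Y$. Sort $\sigma$ by nonincreasing rank. If $e\in A^*$, $\bar e$ is tight, and the chain of $Y$ precedes that of $X$, do Grow($\bar e$). Otherwise do Grow($e$).

**Step 6 (Expansion):** This applies if some nonsingleton inner node $U$ has $y_U=0$. Let the arc of $M$ leaving $U$ leave the child $T$. Let the arcs of $M$ and of $J\setminus M$ entering $U$ enter the children $S$ and $S'$, respectively. Delete $U$ from $\mathcal B$, and set

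$$M:=M\cup N(S,T),\qquad J:=J\cup N(S,T)\cup N(S',T).$$

In $\sigma$, replace the chain of $U$ by the chains into which it splits, in a topological order with respect to $J^*$.

**Step 7 (Dual Change):** Let $\delta$ be the minimum of $\lambda$, the values $c_e$ of the candidates, and the values $y_U$ of the nonsingleton inner nodes. Subtract $\delta$ from $\lambda$, and from $\pi_v^+$ for all $v$ in plus nodes. Add $\delta$ to $\pi_v^-$ for all $v$ in minus nodes. For each nonsingleton node $U$, add $\delta$ to $y_U$ if $U$ is outer, and subtract $\delta$ from $y_U$ if $U$ is inner.

We now verify the invariants. Step 0 establishes (I1) and (I2). The arcs introduced in Step 1 are tight by Lemma 2.3, and afterwards $M\cap A^*$ consists of disjoint paths and digons. So if (I1) and (I2) hold before Step 1, then (I1)–(I5) hold after it. In the proofs below, the absence of odd cycles in $M$ always follows from (I4).

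**Proposition 3.2.** *Steps 3, 4(b) and 5 preserve* (I1)–(I5) *if they do not augment. An augmentation preserves* (I1) *and* (I2) *and decreases the number of roots by one.*

*Proof.* Let $g$ be the arc passed to Grow. We show that $g$ is a tight candidate and that (I4) and (I5) hold for $J\cup\{g\}$. By Lemma 2.3, if $g\in A^*$ lies on a cycle of $J^*\cup\{g\}$, then $\bar g$ is tight and all other arcs of the cycle are flat.

**(Step 3)** The arc $f$ is the only arc of $J$ leaving $Y$, and the only one entering $Z$. Its reverse is a tight candidate, so it is not in $J$. Hence $\{Y\}$ and $\{Z\}$ are chains, and the move preserves (I5). The only cycle through $\bar f$ is $\{f,\bar f\}$, which unites the two chains.

**(Step 4(b))** Since Step 3 does not apply, the choice of $K$ ensures that no flat arc between chains before $K$ increases the rank. So the sorting preserves (I5).

Suppose the other end arc of $K$ is flat, and let it leave $Y'$. Then $Y'\neq Y$ is a plus node in a chain before $K$. If $Y'$ is double, its chain precedes that of $Y$ by the sorting. If $Y'$ is outer, the same holds by the choice of $f$, as no chain has two outer nodes. Therefore moving $K$ preserves (I5), and $f$ is the only flat arc from the chain of $Y$ to $K$.

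These two chains are now consecutive, so every path of flat arcs from $Y$ to $K$ uses $f$. Hence the only cycle through the tight candidate $\bar f$ is $\{f,\bar f\}$, which unites the two chains.

**(Step 5)** No flat arc increases the rank, so the sorting preserves (I5). The nodes $X$ and $Y$ lie in different chains, since otherwise both would be outer. If $e\notin A^*$ or $\bar e$ is not tight, adding $e$ creates neither a cycle in $J^*$ nor a flat arc.

Otherwise $g$ goes forward in $\sigma$, and by (I5) it closes no cycle. If $g=\bar e$, then the rank of $Y$ is at least that of $X$. Both nodes are then outer, so $\bar e$ is a candidate.

If Grow does not augment, it attaches a single edge of $M$ to an alternating tree, which preserves (I3). If it augments, the new $M$ is a matching of the split graph contained in $J\cup\{g\}$. It has no odd cycle, by (I4) and Lemma 2.3. It covers all copies covered before, and exactly one more plus copy. □

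**Proposition 3.3.** *Step 4(a) preserves* (I1)–(I5) *and the number of roots.*

*Proof.* The sorting preserves (I5), as above. Let $Z_1,\dots,Z_k$ be the nodes of $K$ in order, and put $Z_0=Z_{k+1}=Y$. For $1\le i\le k$, the two arcs of $J$ entering $Z_i$ come from $Z_{i-1}$ and $Z_{i+1}$, and both are flat.

If $k$ were odd, then $Y^+,Z_1^-,Z_2^+,\dots,Z_k^-,Y^+$ would be a cycle of $J$ in the split graph, contrary to (I3). So $k$ is even. The digons of $K$, the end arcs and their reverses form a ring, and (I1) holds.

In the split graph, the $2k$ arcs entering $Z_1,\dots,Z_k$ form the two paths

$$Y^+,Z_1^-,Z_2^+,\dots,Z_k^+\qquad\text{and}\qquad Y^+,Z_k^-,Z_{k-1}^+,\dots,Z_1^+ .$$

They are the only arcs of $J$ inside the new node $B$, because an arc of $J$ entering $Y$ leaves a node that is not plus. Shrinking contracts these paths to $B^+$ and renames $Y^-$ as $B^-$.

Exactly $k$ of the $k+1$ plus copies on the paths are matched within the paths. So at most one arc of $M$ leaves $B$. If there is one, no child of $B$ was a root, and otherwise exactly one child was a root. Also, $M$ enters $B$ if and only if it entered $Y$. This proves (I3), the conditions of (I2) on degrees and dual variables, and the assertion about roots.

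A cycle of the new $J^*$ through $B$ enters $B$ at $Y$. Every $Z_i$ was reachable from $Y$ by arcs of $J^*$ inside $B$, so this cycle extends to a cycle of the old $J^*$. The latter is a digon, and hence so is the former. Thus (I4) holds, and $B$ replaces $Y$ in its chain. Flat arcs leaving $K$ went to chains after $K$, and so after the chain of $Y$. This proves (I5). □

**Proposition 3.4.** *Step 6 preserves* (I1)–(I5) *and the number of roots.*

*Proof.* Condition (I1) is kept because $y_U=0$. The new arcs are tight, and the new $M$ enters and leaves each child exactly once.

The ring has an odd number of children, so in the split graph it is a single cycle. Deleting $T^+$ leaves a path. In this path, $N(S,T)$ and $N(S',T)$ are matchings that miss only $S^-$ and $S'^-$, respectively. Their union consists of an alternating path from $S'^-$ to $S^-$, possibly of length zero, and of isolated common edges. So $U^-$ is replaced in its tree by this alternating path, while $T^+$ takes the place of $U^+$. This proves (I3).

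Let $g$ be the unique arc of $J$ leaving $U$. No new arc leaves $T$. A cycle of $J^*$ on the children therefore avoids $T$, and is a digon. A cycle that meets both a child and a node outside $U$ leaves $U$ exactly once, by $g$. It projects to a cycle of the old $J^*$, which must be $\{g,\bar g\}$. Since $\bar g$ enters $T$, the cycle itself is this digon. Hence (I4) and (I2) hold.

Every new chain projects into an old chain, and only the chain of $U$ is affected. So the update of $\sigma$ preserves (I5). □

**Proposition 3.5.** *In Step 7 we have $\delta>0$, and* (I1)–(I5) *are preserved.*

*Proof.* We have $\delta>0$ because $\lambda>0$ and Steps 5 and 6 do not apply.

The value $c_e$ is unchanged for every arc inside a node. For an arc of $\hat G$ from $X$ to $Y$, it receives $-\delta$ if $X$ is plus and $+\delta$ if $Y$ is minus. So it decreases only for candidates, and by (3.1) it is unchanged on $J$. Roots are plus, and nodes not entered by $M$ are not minus. With the choice of $\delta$, this gives (I1)–(I4).

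Let $f\in J^*$ go from $X$ to $Y$. By (3.1), the change in $c_{\bar f}$ is

$$\delta\,(\operatorname{rank}X-\operatorname{rank}Y).$$

If $f$ is flat afterwards, then either it increases the rank, or it keeps the rank and was flat before. Stable sorting by nondecreasing rank therefore gives (I5). □

## 4 Complexity Analysis

A *search* lasts from an execution of Step 1 to the next augmentation or to termination. By Propositions 3.2–3.4, there are at most $n+1$ searches. We implement one search in $\mathrm{O}(m+n\log n)$ time.

**Lemma 4.1.** *A search executes $\mathrm{O}(n)$ steps. Only $\mathrm{O}(n)$ sets occur as nodes during it, and each changes its type at most twice.*

*Proof.* A vertex in a plus node remains in a plus node until the search ends. Each Grow that does not augment adds such a vertex, so there are at most $n$ of these.

Shrinking merges plus nodes into a plus node, and plus nodes are not expanded. Hence every set that occurs as a node is a blossom at the start or at the end of the search. This bounds the numbers of nodes, shrinkings and expansions. The rank of a node never decreases. Finally, Step 7 is never executed twice in a row. □

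In a shrinking or an expansion, fix a largest child and call the other children *light*. The node of a given vertex first only splits and afterwards only merges. So the vertex lies in a light child $\mathrm{O}(\log n)$ times, and

$$\text{the total size of the light children in a search is }\mathrm{O}(n\log n).\tag{4.1}$$

Besides balanced search trees, we use three known structures. All time bounds are amortized.

- A *Fibonacci heap* [7] supports insertion, decrease of a key and finding the minimum in $\mathrm{O}(1)$ time, and deletion in logarithmic time. All heaps below are of this kind.
- An *order-maintenance list* [5] supports insertion next to a given item, deletion, and comparison of the positions of two items, each in $\mathrm{O}(1)$ time.
- A rooted tree can be maintained under additions of leaves and *nearest common ancestor* queries in $\mathrm{O}(1)$ time per operation [2].

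### 4.1 Dual variables and tables

Each vertex points to the record of its node. We store $\pi_v^+$ and $\pi_v^-$ as sums of a vertex term and a node term. While the type of a node is fixed, its terms and its $y$-value have the form $\text{constant}+\varepsilon\lambda$ with $\varepsilon\in\{-1,0,1\}$. So Step 7 updates all dual variables by changing $\lambda$.

In a shrinking or an expansion, the record is passed between the blossom and its largest child, and the vertices of the light children are rewritten. By (4.1), this costs $\mathrm{O}(n\log n)$ in total.

The *cost* $\pi_u^++\pi_v^--w_e$ of an arc $e=uv$ can now be evaluated in $\mathrm{O}(1)$ time. It changes only in Step 7, and it equals $c_e$ when $e$ is an arc of $\hat G$. Our structures compare current values. Within each structure, all values change by the same amount in Step 7, so a dual change requires no repairs.

A *table* is an array of $\mathrm{O}(n)$ cells, indexed by consecutive integers, each empty or holding an arc. When an arc is *offered* to a cell, the cell keeps the cheaper of this arc and its content.

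**Lemma 4.2.** *A table supports offers and finding its cheapest arc in $\mathrm{O}(1)$ time. Creating a table of $\ell$ empty cells, adding $\ell$ empty cells at an end, or removing $\ell$ cells at an end takes $\mathrm{O}(\ell+\log n)$ time.*

*Proof.* Cut the integers into fixed intervals of length $\lceil\log n\rceil$, and keep the cheapest arc of each interval in a heap. An offer causes at most one insertion or decrease of a key. Removing $\ell$ cells causes $\mathrm{O}(1+\ell/\log n)$ deletions and a scan of one interval. The array is resized by doubling. □

Nodes that are not plus are handled by list splitting, as in [8, 9]. At the start of a search, number the vertices so that every blossom is an interval. Each node that is not plus has a table with one cell per vertex. This cell holds a cheapest arc from a plus node to that vertex. An arc is offered when its tail first belongs to a plus node.

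In an expansion, the largest child inherits the table, trimmed at both ends, and the cells of each light child are copied to a new table. By Lemma 4.2 and (4.1), the total time is $\mathrm{O}(m+n\log n)$.

### 4.2 A supporting tree

Arcs between plus nodes need more care, because shrinking may turn many of them into loops. We organize them by a rooted tree $F$, which consists of an artificial vertex $\rho$ at depth zero and some vertices of $G$. A *subtree* is a connected part of $F$, and its *top* is its vertex of least depth. Each node is either *dormant* or *attached*, subject to the following conditions.

**(F1)** A dormant node is unlabeled, has no vertex in $F$, and forms a digon of $M$ with another dormant node.

**(F2)** The vertices of $F$ in an attached node $X$ form a subtree $F_X$. If $J$ enters $X$, then one entering arc of $J$ is designated as the *stem* of $X$, and its head is the top of $F_X$. The parent of the top is the tail of the stem if $X$ has a stem in $A^*$, and is $\rho$ otherwise.

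**(F3)** If $X$ is plus, then $F_X$ contains all vertices of $X$. If $X$ is attached and not plus, then $F_X$ is the path $P(a,b)$ from its top $a$ to the tail $b$ of the arc of $M$ leaving $X$.

**Lemma 4.3.** *During a search, such a tree can be maintained by additions of leaves alone, in $\mathrm{O}(n\log n)$ time.*

*Proof.* By (F3), an arc of $J$ that leaves an attached node has its tail in $F$. We can therefore attach a node with no vertex in $F$ whenever its intended stem is absent, lies outside $A^*$, or leaves an attached node. We add the top, followed by the required path if the node is not plus. Whenever an attached node is or becomes plus, we add its missing vertices directly below its top.

**(Step 1)** The nodes on digons of $J^*$ are dormant. The other nodes are attached in order along the paths of $J^*$, including paths of one node, with their entering arcs of $M$ as stems.

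**(Grow)** Let $e$ enter $Y$, and let the arc of $M$ entering $Y$ come from $X'$. By (F1), the nodes $Y$ and $X'$ are both attached or both dormant. In the second case, attach $Y$ with stem $e$. Then attach $X'$, with the arc of $M$ from $Y$ as its stem.

**(Shrinking)** The stems of the nodes of $K$ are in $A^*$ and have their tails in the new node. So the new node is a subtree with the same top as $Y$. It inherits the stem of $Y$, if there is one.

**(Expansion)** Let the stem of $U$ enter the child $S_1$, and let the other arc of $J$ entering $U$ enter $S_2$. By the definition of $P(a,b)$, the path $F_U$ follows $R(S_1,T)$ and meets each child on it in a path $P(\cdot,\cdot)$. Declare these children attached, with the entering arcs along this route as stems. If such a child is not plus, its leaving arc along the route is its only leaving arc in $J$. That arc is in $M$, so (F3) holds.

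Next follow the other arc entering $U$, which leaves a plus node, and continue along $R(S_2,T)$. Attach each child not yet attached, with the arc just traversed as its stem. The remaining children form $T$-pairs whose digons lie in both $N(S_1,T)$ and $N(S_2,T)$. They are unlabeled, and become dormant.

It remains to compute the paths $P(a,b)$. They are needed only inside nodes that are not plus, whose blossoms date from the start of the search. At that time we tabulate the $2^i$-th ancestors of all members of $\mathcal B$, in $\mathrm{O}(n\log n)$ time. A recursive call with $a\ne b$ then finds the smallest common blossom and its two relevant children in $\mathrm{O}(\log n)$ time, and it outputs at least one arc. So the time is $\mathrm{O}(\log n)$ per vertex added to $F$, and each vertex is added at most once. □

Let $e$ be an arc with both ends in plus nodes. Its *apex* is the nearest common ancestor of its ends if $e\in A^*$, and is $\rho$ otherwise. Call $e$ *live* if its apex is outside the node containing its head. The apex never changes, so an arc that is not live cannot become live. The ends of a live arc lie in different nodes. This follows from (F2) and (F3) if $e\in A^*$, and from Lemma 2.1(d) otherwise.

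**Lemma 4.4.** *If a candidate exists, then the minimum of $c$ over all candidates is attained by an arc of one of the following kinds:*

- (i) *a candidate entering an unlabeled node;*
- (ii) *a live arc entering an outer node;*
- (iii) *the reverse of an arc of $J^*$ from an outer node to a double node.*

*Proof.* All these arcs are candidates. Let $e$ be a candidate from $X$ to $Y$ that is not of kind (i) or (ii). Then $Y$ is outer, $e\in A^*$, and the apex of $e$ lies in $Y$. The path of $F$ from the apex down to the tail of $e$ passes between nodes only along stems in $A^*$. So $J^*$ contains a path $Q$ from $Y$ to $X$, and Lemma 2.3 gives

$$c_e=c_{\bar e}+c(\bar Q).$$

If $X$ is outer, then $\bar e$ is of kind (ii), since its apex lies in $Y$, and $c_{\bar e}\le c_e$. If $X$ is double, let $f$ be the first arc of $Q$ that enters a double node. By (3.1), it leaves an outer node. So $\bar f$ is of kind (iii), and $c_{\bar f}\le c_e$. □

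**Lemma 4.5.** *A cheapest live arc entering each plus node can be maintained in $\mathrm{O}(m+n\log n)$ time per search.*

*Proof.* We describe a structure for a subtree $S$ that is a plus node, or a union of plus nodes formed in the course of a shrinking. An arc with head in $S$ now counts as live if its apex is outside $S$. Let $h(S)$ be the depth of the top of $S$.

For an arc $e$ with head $v\in S$, let $j(e)$ be the depth of its apex, and put $\ell(e)=\operatorname{depth}(v)-j(e)$. The apex is an ancestor of $v$, so $e$ is live exactly when $j(e)<h(S)$. A live arc has $\ell(e)\ge1$, and we define its *class* as $\lfloor\log_2\ell(e)\rfloor$.

Call class $k$ *long* if $2^k>|S|$, and *short* otherwise. An arc of a long class is necessarily live, since $\operatorname{depth}(v)-h(S)<|S|$. A live arc of a short class has $\ell(e)<2|S|$, and hence

$$h(S)-2|S|\le j(e)\le h(S)-1.\tag{4.2}$$

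For each long class, we keep a linked list of its arcs, together with the cheapest of them. For the short classes, we keep one table indexed by the range (4.2), and offer $e$ to the cell $j(e)$. Two arcs offered to the same cell have a constant cost difference from then on, and they cease to be live simultaneously. So nothing is lost by discarding the more expensive one. We also record the cheapest arc of the whole structure.

An arc is examined when both its ends first belong to plus nodes. Finding its apex, and inserting it if it is live, take $\mathrm{O}(1)$ time, with the logarithms tabulated in advance. Creating an empty structure takes $\mathrm{O}(|S|+\log n)$ time, and this is done for pairwise disjoint sets $S$.

In a shrinking, start from the largest child and absorb the light children one at a time. Always take one that is adjacent in $F$ to the current union. Suppose $S$ absorbs $S'$. Adjacency gives

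$$h(S)-|S'|\le h(S\cup S')\le h(S).$$

So the table of $S$ is adapted to the new range by adding at most $3|S'|$ cells and removing at most $|S'|$. The removed cells hold only arcs that are no longer live. Then we do the following.

1. Offer to this table the arcs in the table of $S'$ that are still live.
2. Concatenate the lists of equal class.
3. Empty each list whose class is now short, offering its live arcs to the table.
4. Recompute the overall minimum.

This takes $\mathrm{O}(|S'|+\log n)$ time, plus $\mathrm{O}(1)$ for each arc taken from a list. An arc leaves the lists at most once. The bound follows from Lemma 4.1 and (4.1). □

### 4.3 Selecting the next step

**Lemma 4.6.** *Maintaining $\sigma$, selecting the steps and computing the values $\delta$ take $\mathrm{O}(m+n\log n)$ time per search.*

*Proof.* **(The list $\sigma$)** Each node points to its chain, and each chain records its end nodes. In a union of chains, the chain of $Y$ has at most two nodes, so this information is easily kept.

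Store $\sigma$ in a balanced tree whose elements record the number of chains below them and the ranks occurring there. In $\mathrm{O}(\log n)$ time we can split, concatenate, compare two positions, or find the next or previous chain of a given rank.

Call a maximal interval of chains of equal rank a *run*. A prefix with $r$ runs is sorted in $\mathrm{O}((r+1)\log n)$ time by cutting it into its runs and concatenating them in the new order. This lowers the number of runs of $\sigma$ by at least $r-4$. By Lemma 4.1, there are $\mathrm{O}(n)$ sortings and $\mathrm{O}(n)$ other changes to single chains, namely insertions, deletions, moves and changes of rank. Each of the latter creates $\mathrm{O}(1)$ runs. Hence the total time is $\mathrm{O}(n\log n)$.

The relative order of two chains of rank 2 never changes. Indeed, sorting is stable, and in Step 4(b) the chain $K$ passes only chains of smaller rank. Here we regard the united chain as $K$ itself. So we can also keep the chains of rank 2 in an order-maintenance list, locating each new one through the balanced tree. Two of them can then be compared in $\mathrm{O}(1)$ time.

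**(Arcs entering double nodes)** Each plus node $X$ has a heap $Q_X$ of the arcs $f\in J^*$ from $X$ to double nodes. These arcs are ordered by $c_{\bar f}$, with ties broken in favor of the arc entering the earlier chain. All their reverses go from plus nodes to $X$, so dual changes preserve this order.

When a node becomes double, or arises as a double node in an expansion, at most two arcs are inserted. In a shrinking, we delete the $2k$ arcs entering the nodes of $K$. We then insert the remaining arcs of the light children into the heap of the largest child. There are $\mathrm{O}(n)$ arcs in all, and each moves $\mathrm{O}(\log n)$ times at constant cost. So these heaps take $\mathrm{O}(n\log n)$ time.

**(Selection)** We keep four global heaps.

- $H_1$ contains the arcs $f\in J^*$ from unlabeled to outer nodes, keyed by $c_{\bar f}$.
- $H_2$ contains the minimum of $Q_X$ for each outer node $X$, ordered as in $Q_X$.
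- $H_3$ contains, for each unlabeled or outer node, a cheapest entering arc of kind (i) or (ii). These arcs are supplied by Section 4.1 and Lemma 4.5.
- $H_4$ contains the nonsingleton inner nodes, keyed by $y$.

In Step 7, every numerical key in these heaps falls by $\delta$. A node meets at most one arc of $H_1$. Hence the creation, deletion or change of type of a node causes $\mathrm{O}(1)$ operations on the global heaps, and there are $\mathrm{O}(n)$ such events. In addition, each of the $\mathrm{O}(m)$ examinations of arcs causes at most one insertion or decrease of a key in $H_3$.

Step 3 applies exactly when the least key in $H_1$ is zero. Step 4 applies exactly when the least key in $H_2$ is zero, and then the minimum of $H_2$ identifies $K$. If neither applies, Lemma 4.4 shows that $H_3$ contains a tight candidate whenever one exists. Step 6 is detected by $H_4$. Finally, again by Lemma 4.4, $\delta$ is the minimum of $\lambda$ and the least keys in $H_2$, $H_3$ and $H_4$. □

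What remains of a search is the upkeep of $M$, $J$, the alternating trees and the rings. Step 1 and the augmentation take $\mathrm{O}(n)$ time, as $|J|=\mathrm{O}(n)$. Any other Grow takes constant time, and a shrinking or an expansion takes time proportional to the number of children. Thus a search takes $\mathrm{O}(m+n\log n)$ time.

The lift of Proposition 3.1 takes $\mathrm{O}(n\log n)$ time, using ancestor tables as in Lemma 4.3. Together with Propositions 3.1–3.5, this proves our main result.

**Theorem 4.7.** *Let $(G,w)$ be an odd-cycle-symmetric weighted digraph with $n$ vertices, $m$ arcs and real weights. The algorithm finds a maximum weight even factor and an optimal solution of* (D) *in $\mathrm{O}(n(m+n\log n))$ time. It is deterministic, and it applies only additions, subtractions and comparisons to the weights.*

## 5 Concluding Remarks

The even factors computed along the way are optimal as well.

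**Corollary 5.1.** *Let $(G,w)$ be odd-cycle-symmetric, and let $\nu$ be the largest size of an even factor. Heaviest even factors of the sizes $0,1,\dots,\nu$ can be found in $\mathrm{O}(n(m+n\log n))$ total time. In particular, a largest even factor of an odd-cycle-symmetric digraph can be found within this time.*

*Proof.* Add $1+\sum_e|w_e|$ to every weight. This preserves odd-cycle-symmetry, and it forces a maximum weight even factor to have size $\nu$. Run the algorithm, and lift $M$ at the start of each search. The number of roots starts at $n$ and falls by one at each augmentation, so the lifts have the sizes $0,1,\dots,\nu$. Each is heaviest for its size by Proposition 3.1. For the last assertion, take $w=0$. □

The same bound follows for the maximum weight perfect path-matching problem without matroid constraints [3]. Here the vertex set of an undirected graph is partitioned into two stable sets $T_1,T_2$ of equal size and a remainder $R$. One seeks $|T_1|$ disjoint paths from $T_1$ to $T_2$ and a perfect matching of the other vertices, with the weights of matching edges counted twice. Direct the edges at $T_1$ away from $T_1$, those at $T_2$ toward $T_2$, and those inside $R$ in both directions. The resulting weighted digraph is odd-cycle-symmetric. Its even factors of size $|T_1|+|R|$ consist of the required paths and of even cycles covering the other vertices. Each such cycle can be replaced, without loss of weight, by digons on the heavier of its two alternating halves. So Corollary 5.1 applies.

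For integer weights, every $\delta$ is an integer. Like Takazawa's algorithm, ours therefore returns an integral dual optimum with laminar support, whose existence was proved in [11].

We leave open whether the rule for growing the forest extends to independent even factors [17], and whether it can be combined with blocking augmentations to find a largest even factor of an odd-cycle-symmetric digraph in $\mathrm{O}(m\sqrt n)$ time.

## References

[1] Babenko, M. A.: Improved algorithms for even factors and square-free simple $b$-matchings, *Algorithmica*, vol. 64 (2012), 362–383. See also the preliminary version, arXiv:1004.2115.

[2] Cole, R., and Hariharan, R.: Dynamic LCA queries on trees, *SIAM Journal on Computing*, vol. 34 (2005), 894–923.

[3] Cunningham, W. H., and Geelen, J. F.: The optimal path-matching problem, *Combinatorica*, vol. 17 (1997), 315–337.

[4] Cunningham, W. H., and Geelen, J. F.: Vertex-disjoint dipaths and even dicircuits, manuscript, 2001.

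[5] Dietz, P. F., and Sleator, D. D.: Two algorithms for maintaining order in a list, *Proceedings of the 19th ACM Symposium on Theory of Computing*, 1987, 365–372.

[6] Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices, *Journal of Research of the National Bureau of Standards, Section B*, vol. 69 (1965), 125–130.

[7] Fredman, M. L., and Tarjan, R. E.: Fibonacci heaps and their uses in improved network optimization algorithms, *Journal of the ACM*, vol. 34 (1987), 596–615.

[8] Gabow, H. N.: A scaling algorithm for weighted matching on general graphs, *Proceedings of the 26th IEEE Symposium on Foundations of Computer Science*, 1985, 90–100.

[9] Gabow, H. N.: Data structures for weighted matching and extensions to $b$-matching and $f$-factors, *ACM Transactions on Algorithms*, vol. 14 (2018), Article 39. arXiv:1611.07541.

[10] Harvey, N. J. A.: Algebraic structures and algorithms for matching and matroid problems, *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 2006, 531–542.

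[11] Király, T., and Makai, M.: On polyhedra related to even factors, *Proceedings of the 10th IPCO Conference*, LNCS 3064, Springer-Verlag, 2004, 416–430.

[12] Kobayashi, Y., and Takazawa, K.: Even factors, jump systems, and discrete convexity, *Journal of Combinatorial Theory, Series B*, vol. 99 (2009), 139–161.

[13] Pap, G.: Combinatorial algorithms for matchings, even factors and square-free 2-factors, *Mathematical Programming*, vol. 110 (2007), 57–69.

[14] Pap, G., and Szegő, L.: On the maximum even factor in weakly symmetric graphs, *Journal of Combinatorial Theory, Series B*, vol. 91 (2004), 201–213.

[15] Takazawa, K.: A weighted even factor algorithm, Technical Report METR 2005–17, University of Tokyo, 2005.

[16] Takazawa, K.: A weighted even factor algorithm, *Mathematical Programming*, vol. 115 (2008), 223–237.

[17] Takazawa, K.: A weighted independent even factor algorithm, *Mathematical Programming*, vol. 132 (2012), 261–276.

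[18] Takazawa, K.: Excluded $t$-factors in bipartite graphs: Unified framework for nonbipartite matchings, restricted 2-matchings, and matroids, arXiv:1708.00582, 2017.
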